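# Knowledge-Guided Wasserstein DRO with Several Outputs: When Is It Still Shrinkage?

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge-guided Wasserstein distributionally robust optimization (KG-WDRO) forbids covariate perturbations that change the predictions of $M$ source models. With one response or two classes, it is equivalent to shrinkage: one subtracts a combination of the sources and applies the usual WDRO penalty to the residual. We ask whether this remains true with $K$ responses or classes.

For softmax regression with at least three classes and three covariates, the equivalence holds for every source if and only if the transport norm is Mahalanobis. The two penalties differ by a factor of at most $2-2/K$, which is sharp. For the lasso-type cost with one source, the sharp factor is $4/3$ for every $K\ge3$.

For multi-response regression, we determine the worst ratio up to universal constants for all $K$, $M$ and $\ell_q$ costs. Its square is, up to constants, the worst-case price of using shrinkage for least squares, however the estimator is tuned. For the lasso-type cost the ratio is at most $\sqrt{2\log M}+5$ in every dimension, with a sharp leading constant.

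## 1 Introduction

Wasserstein DRO (WDRO) protects a predictor against all distributions near the empirical one, and this protection can be conservative. Wang et al. (2025a) reduce the conservativeness with source coefficients $\theta_1,\dots,\theta_M$. Their strong-transferring cost allows a covariate to move only orthogonally to $\Theta=\operatorname{span}\{\theta_1,\dots,\theta_M\}$. They prove that this replaces the usual penalty $\|\beta\|_p$ by $\min_{\vartheta\in\Theta}\|\beta-\vartheta\|_p$. Restricting the adversary is therefore the same as fitting a penalized correction to the sources.

Their models have a single linear score, whereas many transfer problems have several classes or responses. Both procedures still make sense in that setting. We ask whether they still agree, and how much is lost by using shrinkage when they do not.

With one score, the equivalence is an instance of the Hahn–Banach theorem. With several scores, it requires extending a vector-valued map from $\Theta^\perp$ without increasing its norm. The answer then depends on the cost, the loss and the number of sources.

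### 1.1 Related Works

#### 1.1.1 Wasserstein DRO

The link between WDRO and regularization is developed by Mohajerin Esfahani and Kuhn (2018), Blanchet et al. (2019) and Shafieezadeh-Abadeh et al. (2019). Wang et al. (2025b) extend KG-WDRO to general representation-aware costs and to inference, again with one score. Chen and Paschalidis (2020) give matrix-norm relaxations for multi-response and multiclass WDRO without sources. To our knowledge, the knowledge-guided equivalence has not been studied with several outputs.

#### 1.1.2 Extension of Operators

Classical results bound our regression ratio from above. Projection theorems give $1+M^{|1/q-1/2|}$ (Kadec and Snobar, 1971; Lewis, 1978). The extension theorem of Maurey (1974) gives the Gaussian moment $\gamma_q$ for $2\le q<\infty$, and $O(\sqrt{\log d})$ for $q=\infty$ in dimension $d$. The last two bounds also arise in semidefinite relaxation (Nemirovski et al., 1999; Deshpande et al., 2011).

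For $q=\infty$, we improve both $\sqrt M$ and $\sqrt{\log d}$ to $\sqrt{\log M}$. For finite $q\ge2$, we show that Maurey's constant is exact.

Kakutani (1939) characterized Euclidean norms by the norm-preserving extension of all operators. Classification involves just one fixed output norm, so his theorem does not apply. We use instead the theorem of Benítez et al. (2002) on Fermat–Torricelli points.

**Table 1.** Worst ratio of the shrinkage penalty to the KG-WDRO penalty.

| Transport norm | $K$ responses, up to constants | $K\ge3$ classes |
|---|---|---|
| $\ell_1$ | $\sqrt{\min(K,M)}$ | exactly $2-2/K$ |
| $\ell_q$, $1<q<2$ | $\min(K,M)^{1/q-1/2}$ | in $(1,\,2-2/K]$ |
| Mahalanobis | $1$ | $1$ |
| $\ell_q$, $2<q<\infty$ | $\sqrt{\min(K,q,\log 2M)}$ | in $(1,\,2-2/K]$ |
| $\ell_\infty$ (lasso-type) | $\sqrt{\min(K,\log 2M)}$ | $4/3$ if $M=1$; $2-2/K$ if $M\ge\binom{K-1}2$ |

### 1.2 Our Contribution

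**Regression:** We find the order of the gap for all $(q,K,M)$, together with two sharp constants (Theorem 1). **Technique:** A truncation argument in the quotient by $\Theta^\perp$ makes the semidefinite bound independent of the dimension (Theorem 2). **Estimators:** Retuning the shrinkage estimator cannot remove the gap (Theorem 3). **Classification:** We characterize the costs for which the equivalence holds (Theorem 4) and find sharp gaps (Theorem 5).

The failure is already visible in three dimensions.

**Example 1.** Take the lasso-type cost, one source $\theta=(1,1,1)^\top$, and class coefficients $\beta_1=e_1$, $\beta_2=-e_2$, $\beta_3=0$. Modulo $\theta$, the three class contrasts are $e_1,e_2,e_3$. KG-WDRO charges the largest $\ell_1$ distance from a contrast to $\operatorname{span}\{\theta\}$, which is $1$.

Shrinkage subtracts a multiple of $\theta$ from each class. The contrasts then become $e_i-t_i\theta$ with $t_1+t_2+t_3=1$. Some $t_i$ is at least $1/3$, and $\|e_i-t_i\theta\|_1\ge1+t_i$. The best choice is $t_i=1/3$, so shrinkage charges $4/3$.

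### 1.3 Notations & Organizations

The transport norm on $\mathbb R^d$ is $\|\cdot\|$, with dual $\|\cdot\|_*$. The exponents $p,q$ are Hölder conjugates. The source span $\Theta$ has dimension at most $M$, where $M\ge1$, and $E=\Theta^\perp$. A coefficient matrix is $B=[\beta_1,\dots,\beta_K]\in\mathbb R^{d\times K}$, and $\Theta^K$ is the set of such matrices with all columns in $\Theta$.

For a standard normal $g$, put $\gamma_q=(\mathbb E|g|^q)^{1/q}$ and $\gamma_\infty=\infty$. For a random vector, put $\|\xi\|_{L^2}=(\mathbb E\|\xi\|_2^2)^{1/2}$. The symbol $\asymp$ hides universal constants, and logarithms are natural.

Section 2 defines the two penalties and Section 3 states the results. Appendices A and B contain the proofs. The published results they use are stated in Appendix C as (C1)–(C8).

## 2 Preliminaries

### 2.1 Knowledge-Guided Transport Cost

For $a\in\{1,2\}$, the strong-transferring cost is
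$$
c_{a,\infty}\big((x,y),(u,v)\big)=\begin{cases}\|x-u\|^a&\text{if }y=v\text{ and }x-u\in E,\\+\infty&\text{otherwise.}\end{cases}
$$
Let $\mathcal B_\delta(\mathbb P_N;c_{a,\infty})$ be the set of distributions within optimal transport cost $\delta$ of the empirical measure $\mathbb P_N$. For a loss $\ell$, define
$$
L_N(B)=\mathbb E_{\mathbb P_N}\ell(B^\top X,Y),\qquad R_a(B)=\sup_{\mathbb P\in\mathcal B_\delta(\mathbb P_N;c_{a,\infty})}\mathbb E_{\mathbb P}\,\ell(B^\top X,Y).
$$
KG-WDRO minimizes $R_a$.

### 2.2 Two Penalties

Measure a change of scores $z\in\mathbb R^K$ by $|z|=\|z\|_2$ in regression, and by $|z|=\max_kz_k-\min_kz_k$ in classification. The WDRO penalty without sources is $\|B\|_{\rm op}=\max_{\|\Delta\|\le1}|B^\top\Delta|$. Define the *robust penalty* and the *shrinkage penalty* by
$$
r(B)=\max_{\Delta\in E,\ \|\Delta\|\le1}|B^\top\Delta|,\qquad s(B)=\min_{V\in\Theta^K}\|B-V\|_{\rm op}.
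$$
The matrices $W\in B+\Theta^K$ are exactly those for which $W^\top=B^\top$ on $E$. Hence $r\le s$. By Hahn–Banach,
$$
\max_{\Delta\in E,\ \|\Delta\|\le1}\beta^\top\Delta=\min_{\vartheta\in\Theta}\|\beta-\vartheta\|_*.\tag{1}
$$
So $r=s$ for one response or two classes, as in Wang et al. (2025a).

The standard Lipschitz-regularization argument shows that $r$ governs the worst-case risk.

**Proposition 1.**

(a) Consider the Euclidean loss $\|y-z\|_2$, the softmax loss $\log\sum_ke^{z_k}-z_y$, or the hinge loss $\max_k(\mathbf 1_{k\ne y}+z_k-z_y)$. In classification, assume that every class occurs in the sample. Then
$$R_1(B)=L_N(B)+\delta\,r(B).$$

(b) For the squared loss $\|y-z\|_2^2$,
$$
L_N(B)+\delta\,r(B)^2\le R_2(B)\le\Big(\sqrt{L_N(B)}+\sqrt\delta\,r(B)\Big)^2.
$$

## 3 Knowledge-Guided Wasserstein DRO with Several Outputs

### 3.1 Linear Regression

Take the $\ell_q$ transport norm. Let $\Gamma_q(K,M)$ be the least constant such that $s(B)\le\Gamma_q(K,M)\,r(B)$ for all $d$, all $\Theta$ of dimension at most $M$, and all $B\in\mathbb R^{d\times K}$.

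#### 3.1.1 The Gap Between the Penalties

**Theorem 1 (Multi-Response Regression).**

(a) For $1\le q\le2$, we have $\Gamma_q(K,M)\asymp\min(K,M)^{1/q-1/2}$.

(b) For $2\le q\le\infty$,
$$\Gamma_q(K,M)\le\min\big\{\sqrt K,\ \gamma_q,\ \sqrt{2\log M}+5\big\},$$
and the two sides agree up to a universal constant.

(c) For $2\le q<\infty$, we have $\sup_{K,M}\Gamma_q(K,M)=\gamma_q$. As $M\to\infty$,
$$\sup_K\Gamma_\infty(K,M)=(1+o(1))\sqrt{2\log M}.$$

Part (a) is assembled from classical tools. The main new statements are the bound in $M$ in (b) and the lower bounds in (c).

The bound in $M$ comes from a semidefinite relaxation of $r$. For $q\ge2$, define $\kappa(B)\ge0$ by
$$
\kappa(B)^2=\max\big\{\operatorname{tr}(B^\top ZB):\ Z\succeq0,\ \operatorname{range}Z\subseteq E,\ \|\operatorname{diag}Z\|_{q/2}\le1\big\}.
$$

**Theorem 2 (Dimension-Free Relaxation).** For $2\le q\le\infty$,
$$
r(B)\le s(B)\le\kappa(B)\le\min\big\{\gamma_q,\ \sqrt{2\log M}+5\big\}\,r(B).
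$$

For $q=\infty$, computing $r^2$ means maximizing a convex quadratic form over a central section of the cube of codimension at most $M$. Theorem 2 bounds the relaxation ratio by $(2+o(1))\log M$, in place of the $O(\log d)$ of Nemirovski et al. (1999). Theorem 1(c) shows that this is sharp.

**Remark 1.** Fix $2<q<\infty$. Deshpande et al. (2011) show that $\kappa/r$ can approach $\gamma_q$. Since $s\le\kappa$, Theorem 1(c) strengthens that statement. Guruswami et al. (2016) prove that approximating $\min_{\|h\|_2=1}\|Fh\|_q$ within $\gamma_q-\epsilon$ is NP-hard. By (A2) below, this minimum is a value of $1/r$. Thus, unless P = NP, no polynomial-time penalty approximates $r$ with a better uniform constant than $\kappa$ does.

#### 3.1.2 The Price of Shrinkage

One might hope to absorb the gap into the tuning parameter. For the squared loss and $\lambda>0$, let $\widehat B_\lambda$ be any minimizer of
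$$\sqrt{L_N(B)}+\lambda\,s(B).$$
When $K=1$ and $\lambda=\sqrt\delta$, this is the KG-WDRO estimator.

**Theorem 3 (Least Squares).** Write $\Gamma=\Gamma_q(K,M)$. On every instance,
$$R_2(\widehat B_{\sqrt\delta})\le(1+\Gamma^2)\inf_BR_2(B).$$
Conversely, there are a sample, at most $M$ sources and a radius $\delta>0$ such that
$$
\inf_BR_2(B)\le\delta\qquad\text{and}\qquad R_2(\widehat B_\lambda)\ge\frac{\Gamma^2}{21}\,\delta\quad\text{for every }\lambda>0.
$$

The worst-case price of optimally tuned shrinkage is therefore of order $\min(K,M)$ for the $\ell_1$ cost. For the lasso-type cost it is of order $\min(K,\log 2M)$.

### 3.2 Multiclass Classification

By (1), the two penalties are
$$
r(B)=\max_{k,l}\ \min_{\vartheta_{kl}\in\Theta}\|\beta_k-\beta_l-\vartheta_{kl}\|_*,\qquad
s(B)=\min_{\vartheta_1,\dots,\vartheta_K\in\Theta}\ \max_{k,l}\|\beta_k-\beta_l-(\vartheta_k-\vartheta_l)\|_*.
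$$
So multiclass KG-WDRO is an explicit convex program in which each *pair* of classes chooses its own combination of sources. Shrinkage requires these choices to have the form $\vartheta_k-\vartheta_l$.

**Theorem 4 (Costs That Preserve the Equivalence).** Fix $d\ge3$, $K\ge3$ and a transport norm on $\mathbb R^d$. The following are equivalent.

1. For the softmax loss, every single source, every sample containing all classes and every $\delta>0$,
$$\inf_BR_1(B)=\inf_B\{L_N(B)+\delta\,s(B)\}.$$
2. $r=s$ for every single source.
3. $r=s$ for every source span.
4. $\|\Delta\|^2=\Delta^\top\Lambda\Delta$ for some positive definite $\Lambda$.

**Remark 2.** The regression penalties behave differently. Let $\|\Delta\|^2=\max_{i=1,2}\Delta^\top\Lambda_i\Delta$ with $\Lambda_i\succ0$. If the maximum of two quadratic forms is nonnegative, then so is some convex combination of them (Yuan, 1990). Hence $\|B^\top\Delta\|_2^2\le r(B)^2\Delta^\top\Lambda\Delta$ on $E$, for some convex combination $\Lambda$ of $\Lambda_1$ and $\Lambda_2$. Composing $B^\top$ with the $\Lambda$-orthogonal projection onto $E$ gives $s=r$.

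Define $\Gamma_q^{\rm cl}(K,M)$ in the same way as $\Gamma_q(K,M)$, using the classification penalties.

**Theorem 5 (Sharp Multiclass Gaps).** Let $K\ge3$.

(a) For every transport norm and source span, $s\le(2-2/K)\,r$.

(b) $\Gamma_1^{\rm cl}(K,1)=\Gamma_\infty^{\rm cl}\big(K,\binom{K-1}2\big)=2-2/K$.

(c) $\Gamma_\infty^{\rm cl}(K,1)=4/3$.

The value $2-2/K$ is familiar from Jung and projection constants (Bohnenblust, 1938), and the arguments for (a) and (b) are of that classical kind. Part (c) needs a new inequality for absolute deviations, Lemma B1. It shows that Example 1 is already the worst case for lasso-type transfer from one source.

By Proposition 1, a minimizer of $L_N+\delta s$ has worst-case risk within these factors of the optimum.

## 4 Conclusion

With several outputs, shrinkage toward the sources is an upper bound on KG-WDRO and is generally not equal to it. The two are within a factor of two in classification. In regression, the loss can be polynomial in the number of sources when $q<2$, and is at most logarithmic when $q\ge2$.

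The exact multiclass gap remains open for $q\notin\{1,2,\infty\}$, and for $q=\infty$ with $1<M<\binom{K-1}2$. Our comparisons concern worst-case risk. We do not compare the estimators under a sampling model.

## A Proof of Results in Regression

### A.1 Worst-Case Risks

**Proof of Proposition 1.** (a) Each loss is 1-Lipschitz in $z$ with respect to $|\cdot|$, which gives the upper bound.

For the lower bound, let $\Delta$ attain $r(B)$ and put $z=B^\top\Delta$. In classification, choose a sample point $i$ whose label minimizes $z_y$. In regression, choose any $i$. For large $t$, move mass $\delta/t$ from $x_i$ to $x_i+t\Delta$. This costs at most $\delta$ and raises the risk by
$$
\frac\delta t\big[\ell(B^\top x_i+tz,y_i)-\ell(B^\top x_i,y_i)\big],
$$
which tends to $\delta|z|=\delta r(B)$ as $t\to\infty$.

(b) The upper bound is Minkowski's inequality. For the lower bound, add $\pm\sqrt\delta\,\Delta$ to the covariate with an independent fair sign. ∎

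### A.2 Upper Bounds

**Proof of Theorem 2.** If $r(B)=0$, all three quantities vanish. Otherwise scale so that $r(B)=1$, and write $\kappa=\kappa(B)$.

*Step 1: $s(B)\le\kappa$.* This is Maurey's factorization argument. Let $\mathcal V$ be the nonnegative part of the unit ball dual to $\ell_{q/2}^d$. For every $Z\succeq0$ of trace one with range in $E$, the definition of $\kappa$ gives
$$
\max_{v\in\mathcal V}\big\{\kappa^2v^\top\operatorname{diag}Z-\operatorname{tr}(B^\top ZB)\big\}\ge0.
$$
By the minimax theorem, a single $v\in\mathcal V$ works for all such $Z$. Put $D=\operatorname{diag}(\sqrt v)$. Taking $Z$ of rank one gives $\|B^\top\Delta\|_2\le\kappa\|D\Delta\|_2$ on $E$.

The map $D\Delta\mapsto B^\top\Delta$ is therefore well defined on $DE$, with Euclidean norm at most $\kappa$. Extend it by zero on $(DE)^\perp$ to a map $C$. Then $W^\top=CD$ agrees with $B^\top$ on $E$. Hölder's inequality gives $\|Dx\|_2\le\|x\|_q$, so $\|W\|_{\rm op}\le\kappa$.

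*Step 2: $\kappa\le\gamma_q$.* Let $Z$ attain $\kappa$, let $G\sim N(0,Z)$, and put $\sigma_j=Z_{jj}^{1/2}$. Then $G\in E$ almost surely, $\|\sigma\|_q\le1$, and $\kappa=\|B^\top G\|_{L^2}$. For finite $q$,
$$\kappa\le(\mathbb E\|G\|_q^q)^{1/q}\le\gamma_q.$$

*Step 3: the bound in $M$.* We truncate $G$ and absorb the tail, as in a classical proof of Grothendieck's inequality (Diestel et al., 1995, Chapter 1). The new difficulty is that truncation moves $G$ out of $E$.

Clip $G_j$ to $[-\tau\sigma_j,\tau\sigma_j]$, call the result $G'_j$, and put $G''=G-G'$. Then $\|G'\|_q\le\tau$. With $\varphi$ the standard normal density,
$$
\mathbb E(|g|-\tau)_+^2=\int_0^\infty2u^2\varphi(u+\tau)\,du\le e^{-\tau^2/2}.
$$
Thus $\|G''_j\|_{L^2}\le\epsilon\sigma_j$, where $\epsilon=e^{-\tau^2/4}$.

Apply (C2) to the quotient $\ell_q^d/E$, whose dimension is at most $M$. It gives a linear map $J$ with
$$
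\|Jx\|_2\le\operatorname{dist}_q(x,E)\le\sqrt M\,\|Jx\|_2.
$$
In particular, $\|J\|_{q\to2}\le1$.

For each realization, let $z$ be a vector of least $q$-norm with $G''-z\in E$. Then $G'+z\in E$, and with $W$ from Step 1,
$$B^\top G=B^\top(G'+z)+W^\top G''-W^\top z.$$
Consequently,
$$
\|B^\top G\|_2\le\tau+(1+\kappa)\sqrt M\,\|JG''\|_2+\|W^\top G''\|_2.
$$
Take $L^2$ norms and apply (C1) to $J$ and to $W^\top$:
$$
\kappa\le\tau+\sqrt{\pi/2}\;\epsilon\big[(1+\kappa)\sqrt M+\kappa\big]\le\tau+\sqrt{2\pi M}\,\epsilon\,(1+\kappa).\tag{A1}
$$
Put $t=\sqrt{2\log M}$ and $\tau=t+4$. Then
$$\sqrt{2\pi M}\,\epsilon=\sqrt{2\pi}\,e^{-2t-4}\le\frac1{t+6}.$$
So (A1) gives $1+\kappa\le t+5+(1+\kappa)/(t+6)$, which rearranges to $\kappa\le t+5$. ∎

**Proof of the upper bounds in Theorem 1.** Scale so that $r(B)=1$. By (1), $\operatorname{dist}_p(Ba,\Theta)\le1$ for every Euclidean unit vector $a$. Also, $\|W\|_{\rm op}=\max_{\|a\|_2=1}\|Wa\|_p$.

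Given an orthonormal basis $a_1,\dots,a_K$, choose $w_k\in Ba_k+\Theta$ with $\|w_k\|_p\le1$, and define $W$ by $Wa_k=w_k$. This matrix belongs to the compact convex set
$$\mathcal W=\{W\in B+\Theta^K:\ \|W\|_{\rm op}\le\sqrt K\}.$$
Hence $s(B)\le\sqrt K$ for every $q$. Together with Theorem 2, this proves the upper bounds in (b) and (c).

Now let $q\le2$. Take the projection $\Pi$ onto $\Theta$ from (C3). Since $I-\Pi$ vanishes on $\Theta$, the matrix $(I-\Pi)B$ shows that $s(B)\le1+M^{1/q-1/2}$.

It remains to show $s(B)\le K^{1/q-1/2}$. The case $q=1$ is done, so let $2\le p<\infty$. By the minimax theorem,
$$
s(B)^p=\max_\nu\min_{W\in\mathcal W}\mathbb E_{a\sim\nu}\|Wa\|_p^p,
$$
where $\nu$ ranges over probability measures on the unit sphere.

Fix $\nu$, and construct $W$ as above from an eigenbasis of $\mathbb E_\nu aa^\top$. The eigenvalues $\lambda_k$ sum to one. Put $\rho_j^2=\sum_kw_{kj}^2$. Then $|(Wa)_j|\le\rho_j$, and the triangle inequality in $\ell_{p/2}$ gives $\|\rho\|_p^2\le K$. By Hölder's inequality,
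$$
\mathbb E_\nu\|Wa\|_p^p\le\sum_k\lambda_k\sum_j\rho_j^{p-2}w_{kj}^2\le\|\rho\|_p^{p-2}\le K^{p/2-1}.
$$
Since $1/2-1/p=1/q-1/2$, the bound follows. ∎

### A.3 Lower Bounds

**Proof of the lower bounds in Theorem 1.** The quantity $\Gamma_q(K,M)$ is at least one and is nondecreasing in $K$ and $M$.

Given an injective $F\in\mathbb R^{d\times n}$, take $E=\operatorname{range}F$ and any $B$ with $B^\top F=I$. This instance has $n$ responses and $d-n$ sources, and
$$
\frac1{r(B)}=\min_{\|h\|_2=1}\|Fh\|_q,\qquad s(B)=\min_{UF=I}\|U\|_{q\to2}.\tag{A2}
$$

*Part (a).* Let $n=\min(K,M)$ and take $F$ from (C4). Hölder's inequality gives $1/r(B)\ge c(2n)^{1/q-1/2}$. If $UF=I$, then in Frobenius norm
$$n=\|UF\|_{\rm F}^2\le\|U\|_{\rm F}^2\le2n\|U\|_{q\to2}^2.$$
So $s(B)\ge1/\sqrt2$.

*Part (b).* Let $n=\lfloor\min(q,K,\log_5M)\rfloor$, and suppose that $n\ge1$. Let the rows of $F$ form a $1/2$-net of the unit sphere of $\mathbb R^n$, with $d\le5^n\le M$ points. Then $1/r(B)\ge1/2$.

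For a standard Gaussian vector $g$, every coordinate of $Fg$ has variance one. If $UF=I$, then (C1) gives
$$
\sqrt n=\|UFg\|_{L^2}\le\sqrt{\pi/2}\;d^{1/q}\|U\|_{q\to2}\le5\sqrt{\pi/2}\,\|U\|_{q\to2}.
$$
Thus $\Gamma_q(K,M)\ge\max(1,\sqrt n/13)$, which also holds when $n=0$. Since $\gamma_q\le\sqrt q$, this matches the upper bound.

*Part (c).* The case $q=2$ is immediate, so let $q>2$. For a nonempty $S\subseteq\{\pm1\}^n$ and $L>0$, define
$$
Fh=(F_1h,\ Lh),\qquad F_1h=|S|^{-1/q}(\varepsilon^\top h)_{\varepsilon\in S}.
$$
This instance has $|S|$ sources. The first block will be large when $h$ is spread out, and the second when $h$ has a large coordinate.

The second block is nevertheless too weak to help a left inverse. Let $U=[U_1,U_2]$ satisfy $U_1F_1+LU_2=I$. The columns of $F_1$ have unit $q$-norm, so $\operatorname{tr}(U_1F_1)\le n\|U\|_{q\to2}$. For a uniform sign vector $\varepsilon$,
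$$\operatorname{tr}U_2=\mathbb E\,\varepsilon^\top U_2\varepsilon\le n^{1/2+1/q}\|U\|_{q\to2}.$$
Taking the trace of the identity therefore yields
$$
s(B)\ge\big(1+Ln^{1/q-1/2}\big)^{-1}.\tag{A3}
$$

Suppose first that $q<\infty$, and fix $\eta>0$. By the Lindeberg central limit theorem and Fatou's lemma, there is $\rho>0$, independent of $n$, such that
$$
\|h\|_2=1,\ \|h\|_\infty\le\rho\quad\Longrightarrow\quad(\mathbb E|\varepsilon^\top h|^q)^{1/q}\ge\gamma_q-\eta.
$$
Take $S=\{\pm1\}^n$ and $L=\gamma_q/\rho$. For every unit $h$, one of the two blocks of $Fh$ has $q$-norm at least $\gamma_q-\eta$. By (A2) and (A3), letting $n\to\infty$ and then $\eta\to0$ gives $\sup_{K,M}\Gamma_q(K,M)\ge\gamma_q$.

Suppose next that $q=\infty$. Fix $\eta>0$ and let $c_\eta$ be as in (C5). For large $M$, put
$$
t=\sqrt{\frac{2\log M}{1+2\eta}},\qquad L=\frac{t^2}{c_\eta},\qquad n=\lceil t^5\rceil,\qquad\alpha=e^{-(1+\eta)t^2/2}.
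$$
By (C6), some $S\subseteq\{\pm1\}^n$ meets every open halfspace containing at least an $\alpha$ fraction of the sign vectors, and has size $O(t^7/\alpha)$. This size is at most $M$ for large $M$.

Let $h$ be a unit vector. If $L\|h\|_\infty<t$, then $t\|h\|_\infty<c_\eta$. By (C5) and the choice of $S$, some $\varepsilon\in S$ then has $\varepsilon^\top h>t$. So $\|Fh\|_\infty\ge t$ in every case. Since $L/\sqrt n\to0$, (A2) and (A3) give $s(B)/r(B)\ge(1-o(1))t$. Finally, let $\eta\to0$. ∎

### A.4 The Estimators

**Proof of Theorem 3.** Write $\widehat B=\widehat B_{\sqrt\delta}$. For every $B$, Proposition 1(b), the optimality of $\widehat B$ and Cauchy–Schwarz give
$$
\sqrt{R_2(\widehat B)}\le\sqrt{L_N(\widehat B)}+\sqrt\delta\,s(\widehat B)\le\sqrt{L_N(B)}+\Gamma\sqrt\delta\,r(B)\le\sqrt{(1+\Gamma^2)R_2(B)}.
$$

For the converse, choose $\Theta_0\subseteq\mathbb R^d$ and $B_0$, with penalties $r_0$ and $s_0$, such that
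$$r_0(B_0)=1,\qquad s_0(B_0)=b,\qquad b^2\ge\tfrac{20}{21}\Gamma^2.$$
After subtracting an element of $\Theta_0^K$, we may assume $\|B_0\|_{\rm op}=b$.

Work in $\mathbb R^{2d}$ with $\Theta=\Theta_0\times\{0\}$, radius $\delta=d^{-2}$, and the sample
$$x_j=(e_j,2e_j),\qquad y_j=B_0^\top e_j,\qquad j=1,\dots,d.$$
Split $B$ into blocks $(B_1;B_2)$ and put $A=B_1+2B_2-B_0$. Then
$$
\sqrt{L_N(B)}\ge\frac1d\sum_j\|A^\top e_j\|_2\ge\sqrt\delta\,\|A\|_{\rm op},\qquad r(B)\ge\|B_2\|_{\rm op},\qquad s(B)\ge s_0(B_1).
$$

The matrix $(B_0;0)$ fits exactly and has $r=1$, so $\inf R_2\le\delta$.

The matrix $(0;B_0/2)$ fits exactly and has $s\le b/2$. Hence every $B=\widehat B_\lambda$ with $\lambda>0$ has $s_0(B_1)\le b/2$. The triangle inequality gives
$$b=s_0(B_0)\le b/2+2\|B_2\|_{\rm op}+\|A\|_{\rm op}.$$
By Proposition 1(b) and Cauchy–Schwarz,
$$
R_2(\widehat B_\lambda)\ge\delta\big(\|A\|_{\rm op}^2+\|B_2\|_{\rm op}^2\big)\ge\frac{\delta b^2}{20}\ge\frac{\delta\Gamma^2}{21}.\qquad∎
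$$

## B Proof of Results in Classification

**Proof of Theorem 4.**

*4 ⇒ 3 ⇒ 1.* For a Euclidean norm, the nearest-point map onto $\Theta$ is linear. Taking $\vartheta_k$ to be the projection of $\beta_k$ in the dual norm is therefore optimal for all pairs at once. This gives statement 3, and Proposition 1 then gives statement 1.

*1 ⇒ 2.* Choose positive integers $n_{jk}$. Let the sample contain $(e_j,k)$ exactly $n_{jk}$ times, and put $B_0=(\log n_{jk})$.

The functions $L_N$, $r$ and $s$ are unchanged when one vector is added to every column. We work modulo this operation. Then $L_N$ is coercive and has the unique minimizer $B_0$.

For $f\in\{r,s\}$, let $B_\delta$ minimize $L_N+\delta f$. Then $B_\delta\to B_0$ as $\delta\to0$, and
$$
f(B_\delta)\le\frac{\min(L_N+\delta f)-L_N(B_0)}\delta\le f(B_0).
$$
By statement 1, the middle term is the same for $r$ and $s$. Hence $r(B_0)=s(B_0)$. Such matrices $B_0$ are dense in the quotient, so $r=s$ by continuity.

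*2 ⇒ 4.* Take any three points $f_1,f_2,f_3$. After a translation, they lie in a two-dimensional linear subspace $P$. Put $\Phi(x)=\sum_i\|f_i-x\|$, and let $\mathcal F$ be its compact convex set of minimizers in $\mathbb R^d$.

Let $E=\theta^\perp$ be any hyperplane containing $P$, and let $x_0$ minimize $\Phi$ on $E$. By the subdifferential sum rule, there are linear functionals $u_1,u_2,u_3$ on $E$, each of norm at most one, with
$$u_1+u_2+u_3=0,\qquad u_i(f_i-x_0)=\|f_i-x_0\|.$$
Choose $\beta_1,\beta_2$ that restrict to $u_1,-u_2$ on $E$, and set $\beta_3=\dots=\beta_K=0$. Every contrast restricts to zero or to some $\pm u_i$, so $r(B)\le1$.

By statement 2, there are $w_k\in\beta_k+\operatorname{span}\{\theta\}$ with $\|w_k-w_l\|_*\le1$ for all $k,l$. The vectors
$$v_1=w_1-w_3,\qquad v_2=w_3-w_2,\qquad v_3=w_2-w_1$$
extend $u_1,u_2,u_3$ and sum to zero. For every $x\in\mathbb R^d$,
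$$
\Phi(x)\ge\sum_iv_i^\top(f_i-x)=\sum_iv_i^\top(f_i-x_0)=\Phi(x_0).
$$

Thus $\mathcal F$ meets every hyperplane containing $P$. If $\mathcal F$ missed $P$, strict separation would give a linear functional that vanishes on $P$ and is positive on $\mathcal F$, a contradiction. So $\mathcal F$ meets $P$. By (C7), it meets the convex hull of $f_1,f_2,f_3$. The three points were arbitrary, so (C8) gives statement 4. ∎

**Proof of Theorem 5(a).** Choose $u_{km}\in\beta_k-\beta_m+\Theta$ with $\|u_{km}\|_*\le r(B)$ and $u_{kk}=0$. Let $\bar\beta$ be the average column of $B$, and put
$$w_k=\bar\beta+\frac1K\sum_mu_{km}.$$
Then $w_k\in\beta_k+\Theta$ and $\|w_k-\bar\beta\|_*\le(1-1/K)\,r(B)$. The triangle inequality completes the proof. ∎

**Proof of Theorem 5(b).** By (a), only the lower bounds are needed.

*The case $q=1$.* Take $d=K$ and $\theta=(1,\dots,1)^\top$. Let the $j$th entry of $\beta_k$ be $(k-j)\bmod K\in\{0,\dots,K-1\}$. The entries of any contrast take at most two values, which are $K$ apart. Hence $r(B)\le K/2$.

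With indices read cyclically, $\beta_{k+1}-\beta_k$ has an entry equal to $1-K$. For any $t_1,\dots,t_K$, some $k$ has $t_{k+1}\ge t_k$. For that $k$,
$$\|\beta_{k+1}-\beta_k-(t_{k+1}-t_k)\theta\|_\infty\ge K-1.$$
So $s(B)\ge K-1$.

*The case $q=\infty$.* Take $d=\binom K2$. Write the standard basis as $(e_{kl})_{k<l}$, and set $e_{lk}=-e_{kl}$. Put $a_k=\sum_{l\ne k}e_{kl}$, so that
$$\sum_ka_k=0,\qquad a_k^\top a_m=K\mathbf 1_{k=m}-1.$$
Let $E=\operatorname{span}\{a_k\}$ and $\beta_k=a_k/K$. Then $\dim\Theta=\binom{K-1}2$. The vector $\beta_k-\beta_l-e_{kl}$ is orthogonal to every $a_m$, so $r(B)\le1$.

For $k\ne l$, put $\phi_{kl}=a_k-a_l-e_{kl}$. These vectors satisfy
$$\|\phi_{kl}\|_\infty=1,\qquad\phi_{lk}=-\phi_{kl},\qquad\sum_{l\ne k}\phi_{kl}=(K-1)a_k.$$
For any $w_k\in\beta_k+\Theta$, it follows that
$$
\sum_{k<l}\|w_k-w_l\|_1\ge\sum_{k<l}(w_k-w_l)^\top\phi_{kl}=(K-1)\sum_k\beta_k^\top a_k=(K-1)^2.
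$$
Dividing by $\binom K2$ gives $s(B)\ge2-2/K$. ∎

For part (c), call a real random variable $D$ *admissible* if $\mathbb ED=0$ and $\min_t\mathbb E|D-t|\le1$. For such $D$, put
$$h(D)=\max\{t:\ \mathbb E|D-t|\le4/3\}.$$

**Lemma B1.** Suppose that $D_1$, $D_2$ and $D_1+D_2$ are admissible and that $h(D_1)+h(D_2)<0$. Then
$$h(D_1+D_2)<h(D_1)+h(D_2).$$

*Proof.* Put $U_i=D_i-h(D_i)$ and $S=U_1+U_2$. Then $\mathbb E|U_i|=4/3$ and $\mathbb ES>0$.

By admissibility, there are $a_i>0$ with $\mathbb E|U_i+a_i|\le1$. Put $a=a_1+a_2$. Summing the inequalities $\mathbb EU_i+a_i\le1$ gives $a<2$.

Let $\xi_i=\min\{(-U_i)_+/a_i,\,1\}$. Pointwise,
$$|U_i|-|U_i+a_i|=a_i(2\xi_i-1).$$
Taking expectations gives $\mathbb E\xi_i\ge\frac12+\frac1{6a_i}$. Hence
$$
\mathbb E(\xi_1+\xi_2-1)\ge\frac16\Big(\frac1{a_1}+\frac1{a_2}\Big)\ge\frac2{3a}.\tag{B1}
$$

For every $c\ge0$, we claim that
$$
(c-S)_+\ge(a+c)(\xi_1+\xi_2-1).\tag{B2}
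$$
This is clear if $\xi_1+\xi_2\le1$. Otherwise both $\xi_i$ are positive, so $U_i\le-a_i\xi_i$ and $c-S\ge c+a_1\xi_1+a_2\xi_2$. Each of $1,\xi_1,\xi_2$ is at least $\xi_1+\xi_2-1$, which proves (B2).

Write $m(c)=\mathbb E(c-S)_+$ and $f(c)=\mathbb E|S-c|$. For $c\ge0$, (B1), (B2) and $a<2$ give $m(c)\ge(2+c)/3$. Moreover,
$$f(c)\ge m(c),\qquad f(c)=2m(c)-c+\mathbb ES>2m(c)-c.$$
The second bound gives $f(0)>4/3$. Averaging the two bounds gives $f(c)>(3m(c)-c)/2\ge1$ for all $c\ge0$.

Since $D_1+D_2$ is admissible, $\min f\le1$. The convex function $f$ therefore attains its minimum at a negative point, and so is nondecreasing on $[0,\infty)$. Thus $f(c)>4/3$ for every $c\ge0$, which is the assertion. ∎

**Proof of Theorem 5(c).** Example 1, with the last column repeated, gives the lower bound.

For the upper bound, scale so that $r(B)=1$ and $\|\theta\|_1=1$. (The cases $r(B)=0$ and $\theta=0$ are trivial.) Suppose first that no entry of $\theta$ is zero. Draw an index $J$ with $\mathbb P(J=j)=|\theta_j|$, and put $Z_k=\beta_{kJ}/\theta_J$. Then
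$$\|\beta_k-\beta_l-t\theta\|_1=\mathbb E|Z_k-Z_l-t|.$$
Adding multiples of $\theta$ to the columns changes neither penalty, so we may assume $\mathbb EZ_k=0$. Every difference $Z_k-Z_l$ is then admissible.

Put $h_{kl}=h(Z_k-Z_l)$. The set of $t$ with $\mathbb E|Z_k-Z_l-t|\le4/3$ is the nonempty interval $[-h_{lk},h_{kl}]$. It therefore suffices to find $t_1,\dots,t_K$ with
$$t_k-t_l\le h_{kl}\qquad\text{for all }k\ne l.$$
Such a system of difference constraints is feasible exactly when the directed graph with weights $h_{kl}$ has no negative cycle.

Suppose that there is a negative cycle, and take one with the fewest edges. It has at least three edges, because $h_{kl}+h_{lk}\ge0$. Summing over its consecutive pairs of edges shows that some pair has $h_{kl}+h_{lm}<0$. Lemma B1 gives $h_{km}<h_{kl}+h_{lm}$. Skipping $l$ produces a negative cycle with fewer edges, a contradiction. Hence $s(B)\le4/3$.

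For general $\theta\ne0$, take $\theta^{(n)}\to\theta$ with no zero entries. The corresponding robust penalties satisfy $\limsup_nr_n(B)\le r(B)$. The shifts $t^{(n)}$ obtained above, normalized by $t_1^{(n)}=0$, are bounded. A subsequential limit shows that $s(B)\le\frac43r(B)$. ∎

## C Useful Results on Normed Spaces and Probability

**(C1) Little Grothendieck inequality** (Nesterov, 1998). If $A,Z\succeq0$ and $Z_{jj}\le1$ for all $j$, then
$$\operatorname{tr}(AZ)\le\frac\pi2\max_{\|x\|_\infty\le1}x^\top Ax.$$
We use the following consequence. If a random vector $\xi$ satisfies $\|\xi_j\|_{L^2}\le\sigma_j$, then for every matrix $U$,
$$\|U\xi\|_{L^2}\le\sqrt{\pi/2}\;\|U\|_{q\to2}\,\|\sigma\|_q.$$
To obtain it, take $A=\operatorname{diag}(\sigma)U^\top U\operatorname{diag}(\sigma)$ and let $Z$ be the second-moment matrix of $(\xi_j/\sigma_j)_j$, with $0/0=0$.

**(C2)** (John, 1948). Every $m$-dimensional normed space has a Euclidean norm $\|\cdot\|_H$ with $\|x\|_H\le\|x\|\le\sqrt m\,\|x\|_H$.

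**(C3)** (Lewis, 1978; Kadec and Snobar, 1971, for $p=\infty$). For $2\le p\le\infty$, every $m$-dimensional subspace of $\ell_p^d$ is the range of a projection of norm at most $m^{1/2-1/p}$.

**(C4)** (Kashin, 1977). There is $c>0$ such that, for every $n$, some $F\in\mathbb R^{2n\times n}$ with orthonormal columns satisfies $\|Fh\|_1\ge c\sqrt{2n}\,\|h\|_2$ for all $h$.

**(C5) Kolmogorov's lower bound** (Ledoux and Talagrand, 1991, Lemma 8.1). For each $\eta>0$ there are $t_\eta,c_\eta>0$ with the following property. If $\|h\|_2=1$, $t\ge t_\eta$ and $t\|h\|_\infty\le c_\eta$, then a uniform sign vector $\varepsilon$ satisfies
$$\mathbb P(\varepsilon^\top h>t)\ge e^{-(1+\eta)t^2/2}.$$

**(C6)** (Haussler and Welzl, 1987). Let $0<\alpha\le1/2$. Every finite $X\subset\mathbb R^n$ has a subset of size $O((n/\alpha)\log(n/\alpha))$ that meets every open halfspace containing at least $\alpha|X|$ points of $X$.

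**(C7)** (Wendell and Hurter, 1973). In a normed plane, the sum of the distances to finitely many points has a minimizer in their convex hull.

**(C8)** (Benítez et al., 2002). A real normed space of dimension at least three is an inner product space if and only if, for every three points, the sum of the distances to them has a minimizer in their convex hull.
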